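# A short convergence analysis of the conjugate gradient algorithm with descent and conjugacy conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Andrei's conjugate gradient algorithm with descent and conjugacy conditions, assuming a strong Wolfe line search, a bounded level set and a Lipschitz gradient. We give a short, self-contained proof that $\liminf\|g_k\|=0$ if the steps tend to zero or the conjugate gradient parameters are bounded below. One telescoping sum replaces the usual argument with blocks of iterations. Andrei's theorem for the truncated algorithm on general functions follows when the Dai–Liao parameters $t_k$ are bounded, which is one of three parameter restrictions in the lemmas he uses for it. His theorem for uniformly convex functions follows with no such restriction. Two examples in the plane show that the first theorem fails if all three restrictions are omitted, and that his theorem for the untruncated algorithm on general functions is false as stated.

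**Keywords:** Conjugate gradient, strong Wolfe line search, global convergence, total curvature, counterexample.

**AMS subject classifications:** 65K05, 90C30

## 1. Introduction

Consider the problem

$$\min_{x\in R^n} f(x), \tag{1.1}$$

with $f$ continuously differentiable. A conjugate gradient algorithm starts from $x_0$ with $d_0=-g_0$ and computes

$$x_{k+1}=x_k+\alpha_kd_k . \tag{1.2}$$

We write $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. Throughout, the steplength $\alpha_k>0$ satisfies the strong Wolfe conditions

$$f(x_{k+1})-f(x_k)\le\rho\,\alpha_kg_k^Td_k, \tag{1.3}$$

$$|g_{k+1}^Td_k|\le-\sigma g_k^Td_k, \tag{1.4}$$

with fixed $0<\rho\le\sigma<1$.

Powell [13] showed that the method of Hestenes and Stiefel [10] can fail on nonconvex functions. Gilbert and Nocedal [8] restored convergence, under a sufficient descent condition, by truncating its parameter at zero. Dai and Liao [5] extended this result to methods based on the conjugacy condition $y_k^Td_{k+1}=-v\,s_k^Tg_{k+1}$. Andrei [1] also scales the gradient, so that this condition and $g_{k+1}^Td_{k+1}=-w\|g_{k+1}\|^2$ can be imposed together. The resulting direction is the basis of his algorithm DESCON.

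The analysis in [1] culminates in its Theorem 3.3, which asserts that the truncated algorithm gives $\liminf\|g_k\|=0$ for general functions. The statement lists no restriction on the parameters. However, the proof, which is omitted, is said to rest on lemmas that assume three: a parameter $t_k$ is bounded, a parameter $\theta_k$ is bounded above, and $\alpha_k$ is bounded away from zero. We prove the theorem using only the first. Read with none of the three, the theorem is false.

The argument invoked in [1] is that of [5, 8], and it has four stages:

1. The changes of the normalized directions are shown to be square summable.
2. The conjugate gradient parameter is shown to have Property (\*) of [8].
3. Products of these parameters are estimated, to find blocks of iterations in which most steps are long.
4. A suitable block is shown to carry the iterates out of the level set.

Dai et al. [4] removed the need for sufficient descent. Hager and Zhang [9] gave the shortest version known to us, for their own method and the standard Wolfe conditions. It replaces the counting of long steps by the arithmetic–geometric mean inequality, but keeps the blocks and the products. Property (\*) is still the tool used in recent work such as [11].

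Our proof has no blocks, no products and no recursion for $\|d_k\|$. If the gradients stay away from zero, the turn at each vertex of the path $x_0,x_1,\dots$ is negligible compared with the lengths of the two adjacent steps. A bounded path of this kind has finite length, and this quickly gives a contradiction.

The idea of setting slow turning against boundedness, and the elementary bound for one turn, are due to Gilbert and Nocedal [8]. Multiplying the direction formula by $g_{k+1}$ and applying (1.4) is a device from [4]. Our telescoping sum is a discrete form of the integration by parts that proves Fáry's inequality between length and total curvature [7]; see Chakerian [2].

Section 2 describes the direction. Section 3 contains the convergence proof, which also gives [1, Theorem 3.1], on uniformly convex functions, without its bounds on $t_k$ and $\theta_k$. Section 4 treats Powell restarts without acceleration. Section 5 gives counterexamples to the literal statements of [1, Theorems 3.2 and 3.3].

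## 2. The direction with descent and conjugacy conditions

Fix $w>0$ and $v\ge0$. The directions have the form

$$d_{k+1}=-\theta_kg_{k+1}+\beta_ks_k. \tag{2.1}$$

The numbers $\theta_k$ and $\beta_k^0$ are chosen so that $d=-\theta_kg_{k+1}+\beta_k^0s_k$ satisfies

$$g_{k+1}^Td=-w\|g_{k+1}\|^2,\qquad y_k^Td=-v\,s_k^Tg_{k+1}. \tag{2.2}$$

Put

$$h_k=\frac{y_k^Tg_{k+1}}{y_k^Ts_k},\qquad q_k=\frac{s_k^Tg_{k+1}}{y_k^Ts_k},\qquad D_k=\|g_{k+1}\|^2-q_k\,y_k^Tg_{k+1}.$$

Solving the second equation of (2.2) for $\beta_k^0$ and substituting in the first gives the equivalent system

$$\beta_k^0=\theta_kh_k-vq_k, \tag{2.3}$$

$$\theta_kD_k=w\|g_{k+1}\|^2-vq_k\,s_k^Tg_{k+1}. \tag{2.4}$$

The *untruncated algorithm* uses $\beta_k=\beta_k^0$ in (2.1). The *truncated algorithm* uses the same $\theta_k$ together with

$$\beta_k=\beta_k^+=\beta_k^0+\max\{-h_k,0\}. \tag{2.5}$$

In [1] the unknowns are $\theta_k$ and the Dai–Liao parameter $t_k$, in terms of which

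$$\beta_k^0=h_k-t_kq_k,\qquad \beta_k^+=\max\{h_k,0\}-t_kq_k. \tag{2.6}$$

These are formulas (2.3) and (3.29) of [1]. Formulas (2.10) and (2.11) of [1] solve (2.2) for $t_k$ and $\theta_k$ when $D_k$, $h_k$ and $q_k$ are nonzero.

As in [1], we consider an infinite run in which $g_k\ne0$ and the formulas are defined. Every $d_k$ is then a descent direction. Indeed, (1.4) forces $g_k^Td_k\le0$, and equality would give $y_k^Ts_k=0$.

## 3. Convergence analysis

We make the same assumptions on $f$ as [1]:

(i) *The level set $S=\{x: f(x)\le f(x_0)\}$ lies in a ball $\|x\|\le B$.*

(ii) *The gradient of $f$ is Lipschitz continuous, with constant $L$, in a neighborhood of $S$.*

By (1.3) the iterates stay in the compact set $S$, so $\|g_k\|\le\Gamma$ for some constant $\Gamma$. We describe each step by its direction, length and initial rate of descent:

$$u_k=\frac{d_k}{\|d_k\|},\qquad \ell_k=\|s_k\|\le2B,\qquad \varepsilon_k=-g_k^Tu_k>0 .$$

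The first assertion of the following lemma is the classical one of Wolfe [14] and Zoutendijk [15].

**Lemma 3.1.** *Under (i) and (ii), any descent method with strong Wolfe line search satisfies*

$$\varepsilon_k\to0,\qquad s_k^Tg_{k+1}\to0,\qquad q_k=O(1),\qquad h_k=O(1/\varepsilon_k).$$

**Proof.** By (1.4) and (ii),

$$|g_{k+1}^Tu_k|\le\varepsilon_k,\qquad (1-\sigma)\varepsilon_k\le y_k^Tu_k\le L\ell_k. \tag{3.1}$$

So (1.3) gives $f(x_k)-f(x_{k+1})\ge\rho\varepsilon_k\ell_k\ge\rho(1-\sigma)\varepsilon_k^2/L$. Since $f(x_k)$ converges, $\varepsilon_k\to0$. The other assertions follow from $|s_k^Tg_{k+1}|\le\varepsilon_k\ell_k$, $|y_k^Tg_{k+1}|\le L\Gamma\ell_k$ and $y_k^Ts_k\ge(1-\sigma)\varepsilon_k\ell_k$. ■

The next proposition contains the whole argument.

**Proposition 3.1.** *Let (i), (ii), (1.3) and (1.4) hold. For all large $k$, let $d_{k+1}$ be the truncated or the untruncated direction. If*

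(a) *$s_k\to0$, or*

(b) *the sequence $\{\beta_k\}$ is bounded below,*

*then $\liminf_{k\to\infty}\|g_k\|=0$.*

**Proof.** Suppose instead that $\|g_k\|\ge\gamma>0$ for all $k$. All estimates below are for large $k$.

By Lemma 3.1, $D_k$ is bounded and the right side of (2.4) is at least $w\gamma^2/2$. Also, $|\beta_k|\le(|\theta_k|+1)|h_k|+v|q_k|$ by (2.3) and (2.5). Hence

$$1/\theta_k=O(1),\qquad \beta_k/\theta_k=O(1/\varepsilon_k). \tag{3.2}$$

Let $m_k=|\beta_k/\theta_k|\,\ell_k$, so that $\|d_{k+1}\|\le|\theta_k|(\Gamma+m_k)$. The inner product of (2.1) with $g_{k+1}$ is

$$\theta_k\|g_{k+1}\|^2=\beta_k\ell_k\,g_{k+1}^Tu_k+\varepsilon_{k+1}\|d_{k+1}\|.$$

Taking absolute values and using (3.1), we find $\gamma^2\le m_k\varepsilon_k+(\Gamma+m_k)\varepsilon_{k+1}$. Since $\Gamma\varepsilon_{k+1}\to0$, it follows that

$$1/m_k=O(\varepsilon_k+\varepsilon_{k+1}). \tag{3.3}$$

But $m_k\varepsilon_k=O(\ell_k)$ by (3.2). Multiplying the two estimates gives a constant $C$ such that

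$$\varepsilon_k\le C\ell_k(\varepsilon_k+\varepsilon_{k+1}). \tag{3.4}$$

*Case (a).* Eventually $C\ell_k\le1/2$, and then (3.4) gives $\varepsilon_k\le\varepsilon_{k+1}$. This is impossible for a positive sequence tending to zero.

*Case (b).* By (3.2) and (3.3), $|\beta_k|\ge m_k|\theta_k|/(2B)\to\infty$. As $\beta_k$ is bounded below, it is eventually positive. Thus $u_{k+1}$ is the normalization of $a=d_{k+1}/(\beta_k\ell_k)$, and (2.1) gives

$$\|u_{k+1}-a\|=\big|1-\|a\|\big|\le\|u_k-a\|\le\Gamma/m_k .$$

Moreover, (3.4) shows that $\varepsilon_k=o(\ell_k)$. Therefore, by (3.3),

$$\|u_{k+1}-u_k\|\le2\Gamma/m_k=o(\ell_k+\ell_{k+1}). \tag{3.5}$$

Since $\|x_{k+1}\|\le B$, there is an index $K$ such that for $k\ge K$

$$\begin{aligned}\ell_k&=u_{k+1}^Tx_{k+1}-u_k^Tx_k-(u_{k+1}-u_k)^Tx_{k+1}\\&\le u_{k+1}^Tx_{k+1}-u_k^Tx_k+\tfrac14(\ell_k+\ell_{k+1}).\end{aligned}$$

Summing from $K$ to $N$, we obtain

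$$\tfrac12\sum_{k=K}^N\ell_k\le2B+\tfrac14\ell_{N+1}\le\tfrac52B .$$

Hence $\ell_k\to0$, which was excluded in case (a). ■

**Convergence for uniformly convex functions.** Case (a) gives [1, Theorem 3.1] without its hypotheses on $\theta_k$ and $t_k$.

**Theorem 3.1.** *Let (i) and (ii) hold, and suppose that for some $\mu>0$*

$$(\nabla f(x)-\nabla f(y))^T(x-y)\ge\mu\|x-y\|^2\qquad\text{for all }x,y\in S. \tag{3.6}$$

*Then both algorithms, with strong Wolfe line search, satisfy $\lim_{k\to\infty}g_k=0$.*

**Proof.** By (3.6) and (3.1), $\mu\ell_k\le y_k^Tu_k\le2\varepsilon_k\to0$. So $\liminf\|g_k\|=0$ by Proposition 3.1(a). Let $x^*\in S$ be a global minimizer of $f$. By (3.6), $\mu\|x_k-x^*\|\le\|g_k\|$, so a subsequence of the iterates tends to $x^*$. The decreasing sequence $f(x_k)$ therefore tends to $f(x^*)$. Every cluster point of the iterates is thus a global minimizer, and compactness gives $g_k\to0$. ■

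**Convergence for general nonlinear functions.** Case (b) gives the main result. It is [1, Theorem 3.3] with only one of the three parameter restrictions of [1, Lemmas 3.4–3.6].

**Theorem 3.2.** *Let (i) and (ii) hold. If $\{t_k\}$ is bounded, then the truncated algorithm with strong Wolfe line search satisfies $\liminf_{k\to\infty}\|g_k\|=0$.*

**Proof.** By (2.6), $\beta_k^+\ge-t_kq_k$, and $q_k$ is bounded by Lemma 3.1. Apply Proposition 3.1(b). ■

We add three remarks.

1) When truncation is active, $d_{k+1}$ need not satisfy the descent equation in (2.2). Our proof does not assume that it does, and uses no sufficient descent condition.

2) The proof of [1, Theorem 3.2], for the untruncated algorithm, infers $s_k\to0$ from the descent property. Section 5 shows that this inference and the theorem both fail. If $s_k\to0$ is assumed instead, Proposition 3.1(a) gives the conclusion without that theorem's bounds on $\theta_k$ and $y_k^Tg_{k+1}$.

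3) The formulas for $\theta_k$ and $\beta_k$ enter Proposition 3.1 only through (3.2). This estimate is immediate when $\theta_k=1$ and $\beta_k=\max\{h_k,0\}-tq_k$ with $t$ constant. Under the same assumptions on $f$ and the line search, the argument therefore also proves convergence of the truncated Dai–Liao method [5] and, for $t=0$, of the truncated Hestenes–Stiefel method.

## 4. The algorithm with Powell restarts

DESCON sets $d_{k+1}=-g_{k+1}$ when Powell's test [12]

$$|g_{k+1}^Tg_k|>0.2\|g_{k+1}\|^2 \tag{4.1}$$

is met. With this rule no hypothesis on $t_k$ or $\theta_k$ is needed. We keep the line search (1.3)–(1.4), so the acceleration step and the variable $\sigma$ of the DESCON code are not covered.

**Theorem 4.1.** *Let (i) and (ii) hold. The untruncated algorithm with strong Wolfe line search, restarted whenever (4.1) holds, satisfies $\liminf_{k\to\infty}\|g_k\|=0$.*

**Proof.** Suppose $\|g_k\|\ge\gamma>0$ for all $k$. A restart gives $\varepsilon_{k+1}\ge\gamma$, so by Lemma 3.1 there are finitely many restarts. For large $k$ we then have $0<y_k^Tg_{k+1}\le1.2\|g_{k+1}\|^2$. Also $q_k\le1/2$, because $s_k^Tg_{k+1}\le-s_k^Tg_k$. Hence $h_k>0$ and $D_k>0$, and (2.4) shows that eventually $\theta_k>0$. Now (2.3) gives $\beta_k\ge-v/2$, and Proposition 3.1(b) yields a contradiction. ■

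## 5. Counterexamples

In the following examples the iterates approach a cycle of collinear points, as in the constructions of Powell [13] and Dai [3]. Diao [6] recently treated all Wolfe constants for the Hestenes–Stiefel method, with exact line searches and unbounded iterates. Here we need a bounded level set, and we need inexact searches so that $t_k$ is defined.

**Proposition 5.1.** *Let $w>0$, $v\ge0$, $0<\rho\le1/115$ and $1/2\le\sigma<1$. There are two functions on $R^2$ satisfying (i) and (ii), and on each a run of the untruncated algorithm with strong Wolfe steps, such that*

$$D_kh_kq_k\neq0\ \text{ for all }k,\qquad \sup_k|\theta_k|<\infty,\qquad \inf_k\|g_k\|>0 .$$

*In example A, $h_k>0$ for all $k$, so it is also a run of the truncated algorithm. In example B, $\inf_k\theta_k>0$, and $\theta_k<2w$ except possibly at the first iteration.*

The hypothesis $|y_k^Tg_{k+1}|\le c/\|s_k\|$ of [1, Theorem 3.2] always holds, with $c=4B\Gamma^2$. So both examples contradict that theorem. Example A also shows that the bound on $t_k$ cannot simply be deleted from our Theorem 3.2, even when $\theta_k$ is bounded.

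**Proof.** *The points.* Take $x_0,x_1,\hat g_0,\hat g_1$ from Table 1 and put

$$x_{k+2}=\operatorname{diag}(-1,\tfrac15)\,x_k,\qquad \hat g_{k+2}=\operatorname{diag}(-\tfrac15,1)\,\hat g_k .$$

Let $F(\xi,z)=zG(\xi)$, with $G$ smooth, even and compactly supported. By prescribing $G$ and $G'$ at two points, we arrange that $\nabla F(x_k)=\hat g_k$ for $k=0,1$. By symmetry this holds for all $k$. The scalar entries of Table 1 are divided by 5 when $k$ increases by 2.

**Table 1.** Data of the examples.

| | A, $k=0$ | A, $k=1$ | B, $k=0$ | B, $k=1$ |
|---|---|---|---|---|
| $x_k$ | $(10,5)$ | $(11,-20)$ | $(38,110)$ | $(39,99)$ |
| $\hat g_k$ | $(60,11)$ | $(48,-1)$ | $(3,4)$ | $(6,1)$ |
| $s_k$ | $(1,-25)$ | $(-21,21)$ | $(1,-11)$ | $(-77,-77)$ |
| $F(x_k)-F(x_{k+1})$ | $35$ | $9$ | $341$ | $11$ |
| $\hat g_k^Ts_k$ | $-215$ | $-1029$ | $-41$ | $-539$ |
| $\hat g_{k+1}^Ts_k$ | $73$ | $483$ | $-5$ | $-1309/5$ |
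| $(\hat g_{k+1}-\hat g_k)^Ts_{k+1}$ | $0$ | $0$ | $0$ | $0$ |

The run will start at a large even index $K$. Write $r_k=5^{-k/2}$. Replace $x_K$ by $x_{K+1}+r_K\hat g_K$, keeping $\hat g_K$ unchanged, so that $s_K=-r_K\hat g_K$. For $k\ge K$ define

$$g_k=\nu_k\hat g_k,\qquad \nu_k=1-\frac vw\sum_{j\ge k}\frac{s_j^T\hat g_{j+1}}{\|\hat g_{j+1}\|^2}. \tag{5.1}$$

Since $\|\hat g_j\|\ge1$, we have $\nu_k=1+O(r_k)$, uniformly in $K$. In particular, for large $K$ all $\nu_k$ are positive and $\inf\|g_k\|>0$.

*The function.* Let $\varphi$ be smooth and supported in the unit disc, with $\varphi(0)=1$. Choose $M>\sup\|x_k\|$ and set

$$f(x)=F(x)+\max\{0,\|x\|^2-M^2\}^2+\sum_{k>K}(\nu_k-1)\,\varphi\!\left(\frac{x-x_k}{r_k}\right)\hat g_k^T(x-x_k)+\psi(x),$$

where $\psi$ is specified below.

For $j>k>K$, either the first coordinates of $x_j$ and $x_k$ differ by at least 1, or $j\equiv k\pmod 4$ and their second coordinates differ by at least $24r_k/5$. So the terms of the sum have disjoint supports. These terms and their gradients tend uniformly to zero, and their Hessians are uniformly bounded because $\nu_k-1=O(r_k)$. The sum therefore has a Lipschitz gradient.

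For large $K$, the point $x_K$ is the only one whose first coordinate is not an integer. We can thus choose a smooth $\psi$, supported in a disc about $x_K$ that contains no other iterate, so that $\nabla f(x_K)=g_K$ and $f(x_K)$ is large enough for (1.3) to hold at $k=K$.

Now $f$ is coercive and its gradient is Lipschitz on bounded sets, so (i) and (ii) hold. For $k>K$ we have $f(x_k)=F(x_k)$ and $\nabla f(x_k)=g_k$.

*The line search.* For $k>K$, Table 1 gives $\hat g_k^Ts_k<0$ and

$$\frac{F(x_k)-F(x_{k+1})}{|\hat g_k^Ts_k|}\ge\frac9{1029}>\frac1{115},\qquad \frac{|\hat g_{k+1}^Ts_k|}{|\hat g_k^Ts_k|}\le\frac{17}{35}<\frac12 .$$

For $k=K$ the second ratio tends to $1/11$ in A and to $1/4$ in B as $K\to\infty$. Since $\nu_k=1+O(r_k)$, every step satisfies the strong Wolfe conditions when $K$ is large.

*The parameters.* The first coordinate of $g_k$ tends to zero, and Table 1 gives the limits in Table 2.

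**Table 2.** Limits along even and odd $k$.

| | A, even | A, odd | B, even | B, odd |
|---|---|---|---|---|
| $y_k^Tg_{k+1}$ | $12$ | $132$ | $-3$ | $12$ |
| $q_k$ | $73/288$ | $23/72$ | $-5/36$ | $-17/18$ |
| $D_k/\lVert g_{k+1}\rVert^2$ | $-49/24$ | $43/66$ | $7/12$ | $41/24$ |
| $\theta_k/w$, by (2.4) | $-24/49$ | $66/43$ | $12/7$ | $24/41$ |

For large $K$, these limits prove the assertions about $D_k,h_k,q_k,\theta_k$ at every $k>K$. At $k=K$, the number $y_K^Tg_{K+1}$ is close to its limit in Table 2, and $q_K\ne0$ by the preceding paragraph. Also $s_K=-\alpha_Kg_K$ with $\alpha_K>0$, whence

$$(y_K^Ts_K)D_K=\alpha_K\big(\|g_K\|^2\|g_{K+1}\|^2-(g_K^Tg_{K+1})^2\big).$$

This is positive because $g_K,g_{K+1}$, like $\hat g_0,\hat g_1$, are linearly independent. Thus $D_K>0$, and (2.4) gives $\theta_K>0$ for large $K$.

*The directions.* It remains to check that the algorithm moves along the prescribed steps. The first step is along $-g_K$. For $k\ge K$ consider the following positive multiple of $s_{k+1}$:

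$$d=-\frac{w\|g_{k+1}\|^2}{g_{k+1}^Ts_{k+1}}\,s_{k+1}.$$

It satisfies the first equation of (2.2). By the last row of Table 1, $y_k^Ts_{k+1}=(\nu_{k+1}-\nu_k)\hat g_{k+1}^Ts_{k+1}$. So (5.1) gives

$$y_k^Td=-w\,\nu_{k+1}(\nu_{k+1}-\nu_k)\|\hat g_{k+1}\|^2=-v\,s_k^Tg_{k+1},$$

which is the second equation. Since $D_k\ne0$, the vectors $g_{k+1}$ and $y_k$ are linearly independent, and (2.2) has only one solution in $R^2$. Hence $d_{k+1}=d$. Renumbering from $K$ completes the proof. ■

## 6. Conclusions

Under assumptions (i) and (ii) and a strong Wolfe line search, the analysis reduces to inequality (3.4) and one telescoping sum. The gradients can stay away from zero only if the steps do not tend to zero and the parameters $\beta_k$ are unbounded below. This gives $g_k\to0$ for uniformly convex functions. For general functions it gives $\liminf\|g_k\|=0$ for the truncated algorithm with bounded $t_k$, and for the unaccelerated algorithm with Powell restarts. The examples show that, without some additional hypothesis or safeguard, both the truncated and the untruncated algorithms can fail.
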